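# Competing for the Decoding Rank in Energy Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study energy-efficient power control on a decentralized multiple access channel with successive interference cancellation (SIC). The decoding order is usually taken to be fixed before the users act. Here the receiver sorts the users by received power, each divided by an announced weight, so that a user can obtain a better rank by transmitting less. We assume perfect cancellation, non-binding power limits, and a sigmoidal efficiency function with zero slope at the origin, and we prove the following. 1. With equal weights (strongest-first decoding), the game has exactly one Nash equilibrium for any number of users, and it is mixed. 2. When the spreading factor grows and the users form finitely many classes with fixed loads and weights, the utilities at all equilibria converge to a single Pareto-optimal point. Equal weights give the max-min optimum over all deterministic choices of powers and order. 3. At bounded load and for a large enough spreading factor, any centralized choice of powers and order is matched, for every user and up to an arbitrarily small relative loss, at every equilibrium for suitable weights. In this regime the decoding rank can therefore do the work of a price.

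## I. Introduction

We consider several transmitters which share one receiver and choose their own power levels. Each of them maximizes his energy-efficiency, that is, the number of bits he delivers per Joule [2]. With single-user decoding (SUD), the Nash equilibrium (NE) of this game is inefficient, and pricing was proposed as a remedy in [3]. Lasaulce, Hayel, El Azouzi and Debbah [1] proposed hierarchy instead. In one of their two schemes, the base station (BS) applies SIC and acts as a leader whose strategy is the decoding order.

This strategy gives the BS little control. Whatever the order, every user aims at the same signal-to-interference plus noise ratio (SINR), and the received powers form the same geometric sequence. The BS only decides who gets which term. It also has to commit to the order in advance, whereas the usual SIC receiver decodes the strongest signal first. The equilibrium of [1] does not survive under that rule, because the user decoded first would rather transmit just below the weakest user and be decoded last. This raises the question addressed here: *what does selfish power control achieve when the rank in the hierarchy is itself the object of competition?*

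Our answer has three parts.

1. The strongest-first game has a unique NE (Prop. 3). Every user does strictly better there than at the cooperative SUD point, which [5] sustains by a repeated game with punishments (Prop. 4).
2. In large spread-spectrum systems, competition for the rank is efficient (Prop. 7). By weighting the received powers before sorting them, the BS can select any Pareto-optimal point (Props. 8 and 9). It can therefore approach the centralized social welfare, which no fixed order does for identical users (Prop. 12).
3. For the efficiency function of [2], the utility under strongest-first decoding decays polynomially in the number of users, even without spreading (Prop. 11). The utility of the worst user in [1] decays exponentially.

The equilibrium analyses of SIC in [1], [6], [7] use orders which do not depend on the chosen powers. Multi-level hierarchies with SUD are studied in [4], and a BS which leads a game with rate utilities appears in [10]. As far as we know, the closest work is [8], which points out that a power-dependent order destroys the pure equilibria. We know of no analysis of the mixed ones, apart from random access games with a few power levels such as [9].

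In economic terms, our game is a contest with spillovers [11], [12]. Betto and Thomas [12] use Volterra equations to prove uniqueness for two-player all-pay auctions with spillovers, and note that it fails in their model with more players. Our uniqueness proof also rests on a Volterra structure, and covers any number of users. Several other tools are borrowed:

- discretization to prove existence in a discontinuous game [16];
- the approximation of a large contest by an assignment problem [13];
- the allocation of the interference axis slice by slice, from Tse and Hanly [14];
- cyclic trades, from the theory of fair division [15].

Sec. II gives the model, and Sec. III treats games of any size. Sec. IV compares equilibria with centralized control in large systems. Sec. V applies the results to max-min fairness and social welfare. Sec. VI gives numerical examples, and Sec. VII concludes.

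## II. Signal model and review of the game with a fixed order

### *A. Signal model*

There are $K\ge 2$ users. User $i$ has power $p_i>0$, channel gain $h_i\neq0$ and rate $R_i$. The noise power is $\sigma^2$, and the spreading factor is $N\geq1$, as in the random CDMA model of [1]. The case $N=1$ is the channel without spreading. With $q_i=p_i|h_i|^2/\sigma^2$, the SINR of user $i$ is $q_i/B_i$, where

$$B_i=1+\frac1N\sum_{j\text{ decoded after }i}q_j \tag{1}$$

is his *interference level*. As in [1], cancellation is perfect and the power limits are never reached. The energy-efficiency of user $i$ is

$$\frac{R_if(q_i/B_i)}{p_i}=\omega_i\,\varphi(q_i,B_i),\qquad \omega_i=\frac{R_i|h_i|^2}{\sigma^2},\qquad \varphi(q,b)=\frac{f(q/b)}{q}. \tag{2}$$

The factor $\omega_i$ does not affect incentives, so *utility* will mean $\varphi(q_i,B_i)$.

Throughout, $f:[0,\infty)\to[0,1]$ is $C^1$ and strictly increasing. The function $g(x)=f(x)/x$ tends to $0$ at $0$, increases strictly up to a point $\beta^*$, and then decreases strictly. Two standard examples are $f(x)=(1-e^{-x})^M$ with $M\ge2$ [2], and $f(x)=e^{-c/x}$ with $c>0$ [17]. We write $g^*=g(\beta^*)$, and $\xi:(0,g^*]\to(0,\beta^*]$ for the inverse of the increasing branch of $g$.

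The function $\varphi$ is strictly decreasing in $b$, and

$$\varphi(q,b)=\frac{g(q/b)}{b},\qquad \varphi(tq,tb)=\frac{\varphi(q,b)}t,\qquad \varphi(q,b)\le g(q)\le \frac1q\quad(b\ge1). \tag{3}$$

### *B. Review of the game with a fixed order*

If the order is fixed in advance, there is a unique NE, at which every SINR equals $\beta^*$ [1, Prop. 5]. The user who is $i$-th from the end of the order then has utility

$$g^*(1+\beta^*/N)^{-(i-1)}. \tag{4}$$

This profile is lexicographically optimal, hence Pareto-optimal. Up to a permutation of the users, it is the only point of the frontier which a fixed order can induce.

### *C. Decoding rules and information assumptions*

*Definition 1 (Weighted decoding rule): Given weights $\tau_1,\dots,\tau_K>0$, the score of user $i$ is $s_i=q_i/\tau_i$. In the game $\mathcal G(\tau)$, the users choose their scores simultaneously. The BS decodes them in decreasing order of score, breaking ties uniformly at random. The case of equal weights is called strongest-first decoding.*

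An NE always means a mixed NE. The scores $S_i$ are independent with laws $G_i$, and $u_i$ denotes the expected utility of user $i$.

The BS must measure the received powers. The users know $f$, $K$, $N$, $\sigma^2$ and the weights. The channel gains do not appear in $\mathcal G(\tau)$, so each user only needs his own gain, to convert a score into a transmit power. No user observes another.

## III. The game with a power-dependent decoding order

Define

$$B_i(s)=1+\frac1N\sum_{j\ne i}\tau_jS_j\mathbf 1\{S_j<s\},\qquad U_i(s)=\mathbb E\,\varphi(\tau_is,B_i(s)). \tag{5}$$

Thus $U_i(s)$ is what score $s$ would yield if user $i$ won all his ties.

*Lemma 2:* (BASIC PROPERTIES). *At any NE of $\mathcal G(\tau)$:*

*(a) $u_i\ge\underline u:=\min_k\varphi\big(\tau_k,1+\frac1N\sum_j\tau_j\big)>0$, and $G_i$ is carried by the compact set $\{s:g(\tau_is)\ge\underline u\}$;*

*(b) $U_i\le u_i$ everywhere, with equality $G_i$-almost everywhere, and no two users have an atom at the same score;*

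*(c) users with the same weight have the same utility.*

*Proof:* (a) Score $1$ yields at least $\underline u$, and score $s$ yields at most $g(\tau_is)$.

(b) The payoff of score $s$ equals $U_i(s)$ unless another user has an atom at $s$, in which case it is strictly smaller. Hence $U_i\le u_i$ outside a countable set, and therefore everywhere, since $U_i$ is left-continuous. The other two claims follow because the payoff equals $u_i$ for $G_i$-almost every $s$.

(c) Let $\tau_i=\tau_j$, and let $s_0$ be the smallest point of the support of $G_j$. There are $s_n\ge s_0$ with $s_n\to s_0$ and $U_j(s_n)=u_j$. As $S_j\ge s_0$, we have $B_j(s_n)\ge B_i(s_0)$. Hence $u_j\le U_i(s_0)\le u_i$, and the roles of $i$ and $j$ can be exchanged. ■

*Proposition 3:* (EXISTENCE AND UNIQUENESS). *The game $\mathcal G(\tau)$ has an NE for all $K$, $N$ and $\tau$. Under strongest-first decoding the NE is unique, and all the users draw their received powers from the same atomless law.*

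The proof is in Appendix A. We denote the utility at this unique NE by $u^{\rm SF}$.

With a fixed order, the user decoded first can be left with an exponentially small utility. A power-dependent order protects him, because only users with a lower score interfere with him.

*Proposition 4:* (COMPETITION WITH SIC VERSUS COOPERATION WITH SUD). *Let $q^0$ be any vector of positive powers. At every NE of $\mathcal G(q^0)$, every user obtains strictly more than he obtains at $q^0$ with SUD. In particular,*

$$u^{\rm SF}>\max_{x>0}\ g(x)\Big(1-\frac{K-1}{N}x\Big). \tag{6}$$

*Proof:* By Lemma 2(b), $u_i\ge U_i(1)>\varphi\big(q_i^0,1+\frac1N\sum_{j\neq i}q_j^0\big)$. For (6), take all the $q_i^0$ equal to $q$ and put $x=q/(1+(K-1)q/N)$. ■

The right-hand side of (6) is the utility at the cooperative operating point of [5]. Prop. 4 applies equally to the outcomes of pricing [3] and of Stackelberg play [1], [4]. A more demanding benchmark is a central controller who also uses SIC, and we turn to it now.

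## IV. Equilibria versus centralized control in large systems

Consider a sequence of systems with $N\to\infty$. The users are split into $L$ classes, and class $l$ has $K_l$ users, with $K_l/N\to\alpha_l\in(0,\infty)$. We call $\alpha_l$ the load of class $l$.

*Definition 5 (Achievable utilities): A vector $u\in(0,\infty)^L$ is achievable if powers and decoding orders can be chosen so that the smallest utility in class $l$ is at least $u_l-o(1)$, for every $l$. It is Pareto-optimal if, in addition, no other achievable vector $u'$ satisfies $u'\ge u$.*

For $y,b>0$, let

$$r(y,b)=\frac1{b\,\xi(yb)}\ \text{ if } yb\le g^*,\qquad r(y,b)=0\ \text{ otherwise.} \tag{7}$$

When $r(y,b)>0$, its inverse is the least power which yields utility $y$ at interference level $b$. In all cases, $\varphi(q,b)\ge y$ implies $1/q\le r(y,b)$. The function $r$ is non-increasing in both arguments, and strictly decreasing in $y$ where it is positive.

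A user of power $q$ occupies a length $q/N$ of the interference axis. So $r(y,b)\,db$ is the load which a slice $db$ can carry at utility $y$. A *sharing* of the axis is a family of measurable functions $a_l:[1,\infty)\to[0,1]$ with $\sum_la_l\le1$. Finally, put

$$\Phi_u(b)=\max_l\tau_l\,r(u_l,b),\qquad \Psi(u,\tau)=\int_1^\infty\Phi_u(b)\,db. \tag{8}$$

*Proposition 6:* (THE ACHIEVABLE REGION). *The following are equivalent:*

*(i) $u$ is achievable;*

*(ii) $\tau\cdot\alpha\le\Psi(u,\tau)$ for all $\tau\in[0,\infty)^L$;*

*(iii) some sharing satisfies*

$$\int_1^\infty a_l(b)\,r(u_l,b)\,db=\alpha_l\quad\text{for all } l. \tag{9}$$

The proof is in Appendix B. The region depends on the sequence only through $\alpha$, so a vector which is achievable along a subsequence is achievable. We now show that selfish users reach the point at which the constraint indexed by the announced weights is tight.

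*Proposition 7:* (EVERY EQUILIBRIUM IS EFFICIENT). *Fix $\tau\in(0,\infty)^L$ and give weight $\tau_l$ to class $l$. There is exactly one achievable vector $u(\tau)$ which satisfies*

$$\tau\cdot\alpha=\Psi(u,\tau), \tag{10}$$

*and it is Pareto-optimal. Along any sequence of NE, the expected utility in class $l$ tends to $u_l(\tau)$. The realized utilities tend to the same limits in probability, uniformly over the users.*

*Proof:* By Lemma 2, the scores stay in a fixed compact subset of $(0,\infty)$, and each class has a common utility $u_l^N$ which is bounded away from zero. Take any subsequence along which $u^N$ converges to some $u$.

(a) *The limit is achievable.* Let

$$\hat B(s)=1+\frac1N\sum_j\tau_jS_j\mathbf 1\{S_j<s\},\qquad \bar B=\mathbb E\hat B.$$

Both functions are non-decreasing, and $\hat B(s)$ has variance $O(1/N)$. The function $\bar B$ is bounded, and its jumps are $O(1/N)$ by Lemma 2(b). For any $\eta>0$ and large $N$, we can therefore cut the score axis at $O(1/\eta)$ points so that $\bar B$ grows by at most $\eta$ on each piece. Chebyshev's inequality at these points shows that $\sup_s|\hat B(s)-\bar B(s)|\to0$ in probability. Since $B_i(s)=\hat B(s)-O(1/N)$,

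$$U_i(s)=\varphi(\tau_is,\bar B(s))+o(1), \tag{11}$$

uniformly in $i$ and for $s$ in compact sets.

Almost surely there is no tie, so the realized utility of user $i$ is $\varphi(\tau_iS_i,\hat B(S_i))$. By (11), its distance to $U_i(S_i)$ tends to zero in probability, uniformly in $i$. By Lemma 2(b), $U_i(S_i)=u_l^N$ almost surely. The realized utilities thus converge to $u$, and choosing one good realization in each system shows that $u$ is achievable.

(b) *The limit satisfies (10).* Let $s_N(b)=\inf\{s:\bar B(s)>b\}$, with $\inf\emptyset=\infty$. As $d\bar B(s)=\frac sN\sum_j\tau_jG_j(ds)$,

$$\frac1N\sum_j\tau_j=\int\frac{d\bar B(s)}s=\int_1^\infty\frac{db}{s_N(b)}. \tag{12}$$

Fix $l$ and $b\geq1$ with $u_lb<g^*$. For $q$ slightly above $1/r(u_l,b)$ we have $\varphi(q,b)>u_l$. For large $N$ we must then have $\bar B(q/\tau_l)>b$, since otherwise (11) would give $U_i(q/\tau_l)>u_l^N$ for a user of class $l$. Hence $s_N(b)\le q/\tau_l$.

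It follows that $\liminf 1/s_N(b)\ge\Phi_u(b)$ for almost every $b$. Fatou's lemma in (12) gives $\tau\cdot\alpha\ge\Psi(u,\tau)$. The reverse inequality follows from (a) and Prop. 6.

(c) *The limit is Pareto-optimal.* Suppose that $u'\ge u$, $u'\ne u$, is achievable, with a sharing $a'$ as in (9). Then

$$\tau\cdot\alpha=\sum_l\int a_l'\tau_lr(u_l',b)\,db<\sum_l\int a'_l\tau_lr(u_l,b)\,db\le\Psi(u,\tau),$$

which contradicts (10).

(d) *There is only one achievable solution of (10).* Let $u,u'$ be two of them, with sharings $a,a'$. By (9) and (10), at almost every $b$ with $\Phi_u(b)>0$, the sharing $a$ gives the whole slice to classes which attain the maximum in (8). The same holds for $a'$ and $u'$.

Suppose that $A=\{l:u'_l>u_l\}$ is not empty, and put

$$T(b)=\sum_{l\in A}a_l(b)\tau_lr(u_l,b),\qquad T'(b)=\sum_{l\in A}a'_l(b)\tau_lr(u'_l,b).$$

Both functions integrate to $\sum_{l\in A}\tau_l\alpha_l>0$. At almost every $b$ with $T'(b)>0$, some $l\in A$ attains $\Phi_{u'}(b)>0$. Then

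$$\tau_lr(u_l,b)>\Phi_{u'}(b)\ge\tau_kr(u'_k,b)\ge\tau_kr(u_k,b)\quad\text{for all }k\notin A.$$

So only classes of $A$ attain $\Phi_u(b)$, and $T(b)=\Phi_u(b)>\Phi_{u'}(b)\ge T'(b)$. This gives $\int T>\int T'$, a contradiction. Hence $u'\le u$, and $u'=u$ by symmetry.

Equilibria exist by Prop. 3, so (a) and (b) provide a solution of (10). By (d), all subsequential limits coincide. ■

Formula (8) can be read as an auction. The slice at level $b$ goes to the class which accepts the lowest score for it. A user pays for a good rank by lowering his power, and this payment is not lost, since it reduces the interference of everyone decoded before him.

*Proposition 8:* (EVERY EFFICIENT POINT IS AN EQUILIBRIUM). *Every Pareto-optimal vector equals $u(\tau)$ for some $\tau\in(0,\infty)^L$.*

*Proof:* Let $u$ be Pareto-optimal and write $r_l=r(u_l,\cdot)$. Take a sharing satisfying (9), with $a_l=0$ wherever $r_l=0$.

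No sharing can carry loads $\alpha'\ge\alpha$ at utilities $u$ with $\alpha'_l>\alpha_l$ for some $l$. Otherwise, by monotone convergence and Prop. 6, $u_l$ could be increased slightly. In particular, $\sum_la_l=1$ almost everywhere on the set where some $r_l$ is positive.

Let $\rho_{lk}$ be the essential supremum of $r_k/r_l$ on $\{a_l>0\}$. It is finite, because $r_k\le1/\xi(u_k)$ and $r_l\ge u_l/(\beta^*g^*)$ on that set. We claim that the product of these numbers along any cycle of distinct classes $l_1,\dots,l_n$, with $l_{n+1}=l_1$, is at most $1$.

If not, choose $0<\rho'_t<\rho_{l_tl_{t+1}}$ with $\prod_t\rho'_t>1$. For each $t$, there is a set of positive measure on which $a_{l_t}>0$ and $r_{l_{t+1}}\ge\rho'_tr_{l_t}$. Let class $l_t$ hand to class $l_{t+1}$ a fraction of its share of this set, chosen so that it loses the load $\varepsilon\rho'_1\cdots\rho'_{t-1}$, where $\varepsilon>0$ is small. Every class receives at least the load it loses, and class $l_1$ receives strictly more. This is impossible, which proves the claim.

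Now let $\tau_l$ be the largest product of the $\rho$'s along a path starting at $l$, the empty path having product $1$. By the claim, $1\le\tau_l<\infty$ and $\tau_l\ge\rho_{lk}\tau_k$. Hence $\tau_lr_l=\Phi_u$ almost everywhere on $\{a_l>0\}$, and so $\tau\cdot\alpha=\Psi(u,\tau)$. By Prop. 7, $u=u(\tau)$. ■

The next statement does not require the users to be grouped in advance.

*Proposition 9:* (THE WEIGHTS CAN REPLACE THE CONTROLLER). *For all $\bar\alpha>0$ and $\delta\in(0,1)$ there is $N_0=N_0(f,\bar\alpha,\delta)$ with the following property. Let $N\ge N_0$ and $K\le\bar\alpha N$, and let $v_1,\dots,v_K$ be the utilities under any choice of powers and decoding order. Then there are weights, taking at most $2+3\bar\alpha\beta^*/\delta$ distinct values, such that $u_i\ge(1-\delta)v_i$ for every user at every NE.*

*Proof:* Suppose there is a sequence of counterexamples with $N\to\infty$. We may assume that $K/N$ converges. Its limit is positive, since otherwise (6) gives $u^{\rm SF}\to g^*\ge\max_iv_i$.

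We first raise all the utilities to at least $v_{\min}=g^*e^{-\bar\alpha\beta^*}$, as follows.

1. Remove the users with $v_i<v_{\min}$.
2. Go through the others from the last decoded to the first, lowering each SINR above $\beta^*$ to $\beta^*$.
3. Put the removed users back at the head of the order, each with SINR $\beta^*$.

All SINRs are now at most $\beta^*$, so all interference levels are at most $(1+\beta^*/N)^K\le e^{\bar\alpha\beta^*}$. Every user thus has at least $\max(v_i,v_{\min})$, and we may assume that $v_i\ge v_{\min}$ for all $i$.

Let $\theta=(1-\delta)^{1/3}$, and put user $i$ in class $l\geq1$ if $g^*\theta^l<v_i\le g^*\theta^{l-1}$. This creates at most $1+3\bar\alpha\beta^*/\delta$ classes, whose loads converge along a subsequence. Form a class $0$ from all the classes with limit load zero, together with $\lfloor\eta N\rfloor$ users of one other class. Here $\eta>0$ is smaller than the limit load of that class and satisfies $e^{\eta\beta^*}<1/\theta$. All the resulting classes have positive limit loads.

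Decode class $0$ last, with SINR $\beta^*$. Multiply all the other powers by $t=(1+\beta^*/N)^{K_0}$, which is eventually below $1/\theta$. Their interference levels are multiplied by at most $t$. By (3), class $l$ then obtains at least $y_l=g^*\theta^{l+1}$, and this also holds for $l=0$. So $y$ is achievable, and $y_l\ge\theta^2v_i$ for every user $i$ of class $l$.

The achievable vectors above $y$ form a compact set, by Prop. 6(ii) and the continuity of $\Psi$. One of them is therefore Pareto-optimal, and it equals $u(\tau)$ for some $\tau$ by Prop. 8. By Prop. 7, for large $N$ every NE of $\mathcal G(\tau)$ gives $u_i\ge\theta y_l\ge(1-\delta)v_i$. This is a contradiction. ■

The number of distinct weights does not grow with the system. The BS only has to announce a bounded list of weights and class sizes, and one class index per user.

## V. Network energy-efficiency analysis

### *A. Max-min fairness*

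Let $u^{\rm MM}$ be the supremum of $\min_i\varphi(q_i,B_i)$ over all deterministic choices of powers and decoding order.

*Proposition 10:* (STRONGEST-FIRST DECODING IS MAX-MIN OPTIMAL). *If $N\to\infty$ and $K/N\to\alpha\in(0,\infty)$, then $u^{\rm SF}$ and $u^{\rm MM}$ both tend to $g(x_\alpha)$, where $x_\alpha\in(0,\beta^*)$ solves*

$$\int_{x_\alpha}^{\beta^*}\frac{g'(x)}{x\,g(x)}\,dx=\alpha. \tag{13}$$

*For $f(x)=e^{-c/x}$, the limit is $g^*\big(1+\sqrt{2c\alpha}\big)e^{-\sqrt{2c\alpha}}$.*

*Proof:* Apply Prop. 7 with $L=1$. The limit $u$ of $u^{\rm SF}$ is the largest achievable number, also along any subsequence, so it is the limit of $u^{\rm MM}$. The substitution $b=g(x)/u$ turns (10) into (13). For $f(x)=e^{-c/x}$ we have $\beta^*=c$, and the integral equals $(c/x_\alpha-1)^2/(2c)$. ■

The BS obtains this optimum without knowing $f$ and without announcing any order. For $f(x)=e^{-c/x}$, the worst user under a fixed order gets only $g^*e^{-c\alpha}$ in the limit. For the efficiency function of [2], a similar conclusion holds without large spreading.

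*Proposition 11:* (POLYNOMIAL DECAY AT FIXED SPREADING). *Let $f(x)=(1-e^{-x})^M$ with $M\ge2$. Fix $N\ge1$ and let $K\to\infty$. Then*

$$u^{\rm SF}\sim\Big(\frac{(M-1)N}{K}\Big)^{M-1}\qquad\text{and}\qquad u^{\rm MM}\le(1+o(1))\,u^{\rm SF}. \tag{14}$$

The proof is in Appendix C. By (3), every power used at the equilibrium is at most $1/u^{\rm SF}$. The exponential growth of the powers noted in [1] is thus replaced by growth which is at most polynomial.

### *B. Social welfare*

The social welfare is $w=\sum_i\omega_iu_i$. Let $w^{\rm opt}$ be its supremum over all powers and decoding orders.

*Proposition 12:* (WEIGHTS VERSUS FIXED ORDERS).

*(a) Let $N\geq N_0(f,\bar\alpha,\delta)$ and $K\le\bar\alpha N$. For any gains and rates, there are weights such that $w\ge(1-\delta)w^{\rm opt}$ at every NE.*

*(b) Let the $\omega_i$ be equal, $N\to\infty$ and $K/N\to\alpha\in(0,\infty)$. The equilibrium welfare $w^{\rm fix}$ of any fixed order satisfies $\liminf w^{\rm opt}/w^{\rm fix}>1$. For $f(x)=e^{-c/x}$, this lower limit is also at least $(4/e)/(1+e^{-c\alpha/2})$.*

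*Proof:* (a) By the first step in the proof of Prop. 9, we may restrict the supremum to profiles whose utilities are all at least $v_{\min}$. These form a compact set, so $w^{\rm opt}$ is attained. Apply Prop. 9 to an optimal profile.

(b) Take $\omega_i=1$ and give all the users SINR $x$. Then

$$\frac wN=\frac{g(x)}N\sum_{i=0}^{K-1}\Big(1+\frac xN\Big)^{-i}\longrightarrow g(x)\,\frac{1-e^{-\alpha x}}x. \tag{15}$$

A fixed order gives $x=\beta^*$. The limit has a negative derivative there, because $g'(\beta^*)=0$. The last claim follows by comparing $x=c/2$ with $x=c$. ■

## VI. Numerical examples

We take $f(x)=e^{-c/x}$ and evaluate the large-system formulas, with $\lambda=c\alpha$. The entries are utilities divided by $g^*$. The last row is the average utility given by (15) at the indicated value of $x/c$. By Prop. 9, weighted rules achieve at least this value, up to an arbitrarily small loss.

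| $\lambda$ | 0.5 | 1 | 2 | 4.5 | 8 |
|---|---|---|---|---|---|
| SUD, cooperative point of [5] | 0.607 | 0.368 | 0.135 | 0.011 | 0.00034 |
| Fixed order [1], worst user | 0.607 | 0.368 | 0.135 | 0.011 | 0.00034 |
| Strongest-first, every user | 0.736 | 0.587 | 0.406 | 0.199 | 0.092 |
| Fixed order [1], average | 0.787 | 0.632 | 0.432 | 0.220 | 0.125 |
| Weighted rule, average ($x/c$) | 0.802 (0.8) | 0.672 (0.75) | 0.502 (2/3) | 0.297 (0.55) | 0.181 (0.5) |

Strongest-first decoding multiplies the utility of the worst user by $3$ at $\lambda=2$, and by about $270$ at $\lambda=8$. Fairness within each block has a cost, however. In these examples, a fixed order drawn at random and announced for each block gives a higher average than equal weights. Suitable unequal weights raise that average further, by about $44\%$ at $\lambda=8$.

## VII. Conclusion

We have analyzed the energy game in which the users' own powers determine the decoding hierarchy. Under strongest-first decoding it has a unique equilibrium. In large spread-spectrum systems at bounded load, this equilibrium is asymptotically max-min optimal, and weighted rules come arbitrarily close to any centralized allocation at all of their equilibria.

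Three questions remain open. We have not determined whether the NE of a finite game with unequal weights is unique. The threshold $N_0$ of Prop. 9 comes from a compactness argument and is not explicit. Finally, competition drives some users well below the SINR $\beta^*$, which makes the assumption of perfect cancellation more demanding than in [1]. A model with residual interference is therefore a natural next step.

## Appendix A: Proof of Proposition 3

*Existence.* Let $J\subset(0,\infty)$ be a compact interval outside which $g(\tau_is)<\underline u$ for all $i$. Restrict the scores to finite grids which contain $1$ and become dense in a neighborhood of $J$. Each finite game has a mixed NE, which is carried by $J$. Along a subsequence, these equilibria converge weakly to some $(G_i)$.

Suppose that $G_i$ and $G_j$, $i\neq j$, both have mass greater than $m>0$ at a point $s_0$. For small $\eta$ and a fine enough grid, both users put mass greater than $m$ on $I=(s_0-\eta,s_0+\eta)$. For each of them, consider the deviation which replaces every score in $I$ by a grid point of $(s_0-2\eta,s_0-\eta)$.

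This never raises the deviator's interference level, and the change of power costs $o(1)$ as $\eta\to0$. With probability greater than $m^2$, both original scores lie in $I$. The one who was decoded first then escapes the other's interference by deviating, and this is worth at least a positive constant independent of $\eta$. The two expected gains therefore have a positive sum for small $\eta$, a contradiction.

Ties thus have probability zero in the limit. The payoffs are bounded and continuous away from ties, so the equilibrium utilities converge to the utilities $u_i\ge\underline u$ under $(G_i)$. If $s\in J$ is not an atom of any $G_j$, the payoffs of grid points tending to $s$ converge to $U_i(s)$, whence $U_i(s)\le u_i$. This inequality is clear outside $J$, and it extends to all $s$ by left-continuity. So $(G_i)$ is an NE.

*A kernel identity.* From now on, all the weights equal $1$. Enlarge $J$ by one unit to the right. For a random variable $C$ with values in $[1,1+K\max J/N]$, put

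$$\kappa(z,q)=\mathbb E\big[\varphi(q,C)-\varphi(q,C+z/N)\big].$$

There are constants $\kappa_0,\kappa_1>0$, independent of $C$, such that $\kappa_0\le\kappa\le g^*$ and $0\le\partial_z\kappa\le\kappa_1$ on $J\times J$. Let $d=\min(1,\kappa_0/(2\kappa_1))$. If $\mu$ is a signed measure on $J$ and $F(q)=\mu((0,q))$, Fubini's theorem gives

$$D(q):=\int_{(0,q)}\kappa(z,q)\,\mu(dz)=\kappa(q,q)F(q)-\int_0^q\partial_z\kappa(z,q)F(z)\,dz. \tag{16}$$

The law of $C$ may depend on $q$.

*Every NE is symmetric.* Suppose that $\mu=G_i-G_j\ne0$. Take $C=1+\frac1N\sum_{k\ne i,j}S_k\mathbf 1\{S_k<q\}$, so that $D=U_i-U_j$. By Lemma 2(b) and (c),

$$G_j(\{D>0\})=0. \tag{17}$$

Let $q_0=\inf\{q:F(q)\ne0\}$ and $\nu(q)=\sup_{z\le q}|F(z)|$. Call $q\in(q_0,q_0+d)$ *high* if $F(q)>\nu(q)/2$. By (16) and the choice of $d$, we have $D>0$ at high points. There are points $q_n\downarrow q_0$ with $|F(q_n)|>\nu(q_n)/2$. After passing to a subsequence and possibly exchanging $i$ and $j$, all of them are high.

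We claim that $G_j([q_n,q_0+d))=0$. Otherwise, let $\bar q<q_0+d$ be the smallest point of the support of the restriction of $G_j$ to $[q_n,\infty)$. The function $F$ is positive and non-decreasing on $[q_n,\bar q]$, so $\bar q$ is high. By (17), $\bar q$ is not an atom of $G_j$. Hence $F(\bar q+)\ge F(\bar q)$ and $\nu(\bar q+)=\max(\nu(\bar q),F(\bar q+))$. All the points just to the right of $\bar q$ are therefore high, and (17) contradicts the definition of $\bar q$.

Thus $G_j((q_0,q_0+d))=0$. Moreover, $\mu(\{q_0\})=\lim F(q_n)\ge0$. So $\mu$ is a non-negative and nonzero measure on $(0,q_0+d)$. As its total mass is zero, $G_j$ has mass on $[q_0+d,\infty)$. Now let $\bar q$ be the smallest point of the support of this part of $G_j$. Then $\mu\ge0$ on $(0,\bar q)$ and $F(\bar q)>0$, and for $q\ge\bar q$ in $J$,

$$D(q)\ge\kappa_0F(\bar q)-g^*G_j([\bar q,q)).$$

In particular $D(\bar q)>0$, so $\bar q$ is not an atom of $G_j$. It follows that $D>0$ just to the right of $\bar q$, which again contradicts (17). All the $G_i$ are therefore equal, and they are atomless by Lemma 2(b).

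*There is only one symmetric NE.* Let $G,H$ be two of them, with utilities $u\le v$. The corresponding functions $U_G,U_H$ in (5) are continuous, so they equal $u$ and $v$ on the respective supports. Up to the smallest point of the support of $G$ we have $U_G=g$, so this point is $\xi(u)$. Likewise, the support of $H$ starts at $\xi(v)$.

Replace the laws of the $K-1$ opponents one at a time. This shows that $(U_H-U_G)/(K-1)$ has the form (16), with $\mu=G-H$ and with the law of $C$ a mixture. The function $F$ is now continuous.

Suppose that $u<v$. Then $F>0$ on $(\xi(u),\xi(v)]$. Let $\bar q$ be the next zero of $F$. Since $F$ is positive just before $\bar q$, this point is in the support of $H$. Hence $U_H(\bar q)=v>u\ge U_G(\bar q)$. But $F\ge0$ up to $\bar q$ and $F(\bar q)=0$, so (16) gives $D(\bar q)\le0$, a contradiction.

Suppose that $u=v$ and $G\ne H$. Define $q_0$ as before, and let $\bar q$ be the first point at which $|F|$ reaches its maximum $m>0$ on $[q_0,q_0+d]$. Exchanging $G$ and $H$ if necessary, we have $F(\bar q)=m$. Then $\bar q$ is in the support of $G$, so $D(\bar q)\le0$. But (16) gives $D(\bar q)\ge(\kappa_0-\kappa_1d)m>0$, a contradiction. ■

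## Appendix B: Proof of Proposition 6

*(i) implies (ii).* Fix $\theta\in(0,1)$. For large $N$, a user $i$ of class $l$ has utility at least $\theta u_l$, so $q_i\le1/(\theta u_l)$. The intervals $I_i=[B_i,B_i+q_i/N)$ are disjoint. For large $N$, every $b\in I_i$ satisfies $\theta b\le B_i$, and hence $1/q_i\le r(\theta u_l,\theta b)$. Therefore

$$\sum_l\tau_l\frac{K_l}N=\sum_l\ \sum_{i\text{ in class }l}\int_{I_i}\frac{\tau_l}{q_i}\,db\le\int_1^\infty\max_l\tau_l\,r(\theta u_l,\theta b)\,db .$$

Let $N\to\infty$, and then let $\theta\to1$ by dominated convergence.

*(ii) implies (iii).* Let $\mathcal A$ be the set of load vectors carried by sharings at utilities $u$. It is convex. It is compact, because the sharings are weak-$*$ compact and each $r(u_l,\cdot)$ is integrable. It also contains every non-negative vector below one of its elements. If $\alpha\notin\mathcal A$, separating $\alpha$ from $\mathcal A-[0,\infty)^L$ gives $\tau\ge0$ with

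$$\tau\cdot\alpha>\max_{\alpha'\in\mathcal A}\tau\cdot\alpha'=\Psi(u,\tau).$$

*(iii) implies (i).* Cut $[1,\infty)$ into cells $[b,b+h)$. To each of the finitely many cells with $r(u_l,b)>0$, assign at most

$$N\,r(u_l,b)\int_b^{b+h}a_l+o(N)$$

users of class $l$, each with power $1/r(u_l,b)$. This accommodates the whole class, by (9) and because $r(u_l,\cdot)$ is non-increasing.

Decode the cells from right to left. A user in the cell $[b,b+h)$ then has interference level at most $b+h+o(1)$, and he would have utility $u_l$ at level $b$. The powers and levels stay in a compact set on which $\varphi$ is uniformly continuous. Letting $h\to0$ slowly with $N$ gives (i). ■

## Appendix C: Proof of Proposition 11

Put $n=M-1$ and $u=u^{\rm SF}$, and fix $\theta\in(0,1)$. At the NE with all weights equal to $1$, let

$$\bar B(q)=\mathbb EB_1(q),\qquad x=x(q)=\frac q{\bar B(q)},\qquad Z=\frac{B_1(q)}{\bar B(q)}.$$

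The function $\bar B$ is continuous, and $\bar B\,U_1=\mathbb Ef(x/Z)/x$.

The variable $Z$ has mean $1$. It is a non-negative constant plus independent terms in $[0,x/N]$, whose second moments therefore sum to at most $x/N$. Chebyshev's inequality and the Chernoff bound, with $e^{-y}\le1-y+y^2/2$ for $y\geq0$, give

$$\Pr(Z>1+\eta)\le\frac{x}{N\eta^2},\qquad\Pr(Z<1-\eta)\le e^{-N\eta^2/(2x)}.$$

Since $f\le1$ and $f(x)\sim x^M$ at $0$, there is $x_1>0$, independent of $K$, such that

$$(\theta x)^n\le\bar B\,U_1\le(x/\theta)^n\quad\text{whenever }x\le x_1. \tag{18}$$

As in (12),

$$\frac{K-1}N=\int\frac{d\bar B}{x\bar B}. \tag{19}$$

*Upper bound on $u$.* On the support of the equilibrium, $U_1=u$. By (18), either $x\ge\theta(u\bar B)^{1/n}$ or $x>x_1$ there. Hence (19) gives

$$\frac{K-1}N\le\frac n{\theta u^{1/n}}+\frac{\ln\bar B(\infty)}{x_1}.$$

We have $\bar B(\infty)\le1+K/(Nu)$, and (6) gives $u\ge\frac12g(N/(2K))$. So the last term is $O(\ln K)$, and $\limsup Ku^{1/n}\le nN/\theta$. In particular, $u\to0$.

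*Lower bound on $u$.* The function $x(q)$ is continuous and goes from $0$ to $\infty$. Let $\bar q$ be the first point at which it equals $x_1$. On $(0,\bar q]$, (18) and $U_1\le u$ give $\theta x\le(u\bar B)^{1/n}$. In particular, $\bar B(\bar q)\to\infty$. By (19),

$$\frac{K-1}N\ge\frac{\theta n}{u^{1/n}}\Big(1-\bar B(\bar q)^{-1/n}\Big).$$

So $\liminf Ku^{1/n}\ge\theta nN$. Letting $\theta\to1$ proves the first part of (14).

*Upper bound on $u^{\rm MM}$.* Suppose that all the utilities are at least $m>0$. Number the users starting from the last decoded, and put $y_i=(mB_i)^{1/n}$. By (3), $y_i^n\le g(q_i/B_i)\le\min\big(g^*,(q_i/B_i)^n\big)$. So the $y_i$ are bounded independently of $K$, and

$$y_{i+1}\ge y_i(1+y_i/N)^{1/n}\qquad(i<K).$$

Hence there is $\bar y>0$, independent of $K$, such that $1/y_i-1/y_{i+1}\ge\theta/(nN)$ whenever $y_i\le\bar y$. Above $\bar y$ the sequence grows at least geometrically, so only $O(1)$ of its terms exceed $\bar y$. Summing,

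$$m^{-1/n}=\frac1{y_1}\ge\frac{\theta\,(K-O(1))}{nN}.$$

This proves the second part of (14). ■
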